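# A Parabola Suffices: A Short Proof of the MSE Gap between Lookahead and Greedy Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear regression trees are usually grown greedily. Wang et al. (2026) introduced a lookahead alternative, CLARITree, and proved that at every depth $d\ge2$ its mean squared error can be smaller than the greedy tree's by an arbitrary factor. Their proof analyzes three kinds of split separately, on a mixture distribution whose dimension grows with $d$. We give a short proof based on one formula for the loss of a leaf. It uses the response $Y=ghz+\sqrt\varepsilon\,w^2$, which has four features and does not depend on the depth. The same argument proves the original bounds for the original distribution, where it gives the greedy error exactly. It also proves the gap for constant leaves.

## 1. Introduction

Greedy splitting has been the standard way to grow a regression tree since CART (Breiman et al., 1984). It judges a split by its immediate gain, so it can miss features that are useful only in combination. CLARITree (Wang et al., 2026) fits linear models in the leaves and judges a split by the loss of its greedy completion.

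The main accuracy theorem of Wang et al. (Theorem 5.4) says that for every depth budget $d\ge2$ and every $\varepsilon\in(0,1/2)$, some distribution satisfies

$$
\frac{\mathrm{MSE}_{\rm Greedy}}{\mathrm{MSE}_{\rm CLARITree}}\ge\frac1{4\varepsilon}.
$$

The difficulty is to control the greedy tree. Their Lemma B.5 does this by comparing the optimal coefficients of a parent and its children. It has separate arguments for binary signal features, for a Gaussian feature, and for nuisance features. A further argument then bounds the error in the leaves.

*We replace these four arguments by writing down the least-squares residual.* Its squared norm gives both the gain of every split and the final error.

This paper makes three contributions.

1. We prove the gap with a single nuisance feature. Splitting an interval always improves the linear fit to a parabola, so the greedy tree spends its whole budget on a small quadratic term.
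2. We prove the detailed form of the theorem (Wang et al., Theorem B.6) in the same way, with the same distribution and no additional hypothesis.
3. We prove the constant-leaf gap (their Theorem F.2) without majority functions, influences or binomial estimates.

## 2. Related Work

**Greedy Regression Trees.** It is well known that small gains can distract a greedy tree indefinitely; see Biau et al. (2008) and, recently, Vu and Watson (2026, Appendix B.2). The example closest to ours is $(x_1-\frac12)(x_2-\frac12)+x_3$, which Blum et al. (2023, Proposition 13; 2024) study for constant leaves, following Chi et al. (2022). There a linear term draws CART away from a pure interaction. Our parabola is the counterpart of that term for linear leaves.

**Lookahead Strategies.** That lookahead never does worse than its base heuristic is the cost improvement property of rollout (Bertsekas et al., 1997). For classification, Blanc et al. (2023) separate Top-$k$ trees from greedy trees by mixing a parity with weakly informative features. Babbar et al. (2025) prove a separation for SPLIT, and Zou et al. (2026) analyze an XOR example for lookahead of depth two.

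**CLARITree.** We know of no proof of the linear-leaf gap other than that of Wang et al. (2026). We keep their signal $ghz$ and their upper-bound argument, which combines dominance over the greedy tree with a four-leaf comparison. Both steps are proved below. What is new is the quadratic nuisance term and the analysis of the greedy tree.

## 3. Preliminaries and Notation

As in the original proof, losses are population losses, and the leaf penalty $\lambda$ and ridge penalty $\kappa$ are zero. Remark A.2 covers small positive penalties.

A *node* $A$ is an event of positive probability defined by threshold conditions on the features $X$. The root is $\Omega$. A feature is *free* at $A$ if no condition restricts it. All our distributions have independent features. These remain independent given $A$, and free features keep their original laws. A *sign* is a uniform random element of $\{-1,1\}$.

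**Leaf Loss.** The loss of a leaf is

$$
L(A)=\min_{f\text{ affine}}\mathbb E\big[(Y-f(X))^2\mathbf 1_A\big],
$$

and the MSE of a tree is the sum of $L$ over its leaves. Random variables $V,V'$ are *orthogonal on $A$* if $\mathbb E[VV'\mid A]=0$.

Suppose that on $A$ the response is an affine function of $X$ plus a variable $R$ that is orthogonal to $1$ and to every feature. Then we call $R$ the *residual*, and Pythagoras' theorem gives $L(A)=\mathbb E[R^2\mathbf 1_A]$.

**Candidate Splits.** A split divides a node into two nodes by thresholding one feature. A free binary feature can always be split. A continuous feature has a pool of allowed thresholds, which may be finite or all of $\mathbb R$.

## 4. Algorithm Details

Let $G_t(A)$ and $C_t(A)$ be the losses of the greedy tree (Greedy CholeskyTree) and of CLARITree, grown from $A$ with depth budget $t$. Both return a leaf if $t=0$ or no split exists. Otherwise each chooses a split $(A',A'')$:

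- Greedy minimizes $L(A')+L(A'')$.
- CLARITree minimizes $G_{t-1}(A')+G_{t-1}(A'')$.

Each then recurses on its own split and prunes if the result does not improve on the leaf:

$$
\begin{aligned}
G_t(A)&=\min\{L(A),\;G_{t-1}(A')+G_{t-1}(A'')\},\\
C_t(A)&=\min\{L(A),\;C_{t-1}(A')+C_{t-1}(A'')\}.
\end{aligned}
$$

Thus $\mathrm{MSE}_{\rm Greedy}=G_d(\Omega)$ and $\mathrm{MSE}_{\rm CLARITree}=C_d(\Omega)$. Ties may be broken by any fixed rule. The definitions presuppose that minimizing splits exist, which is automatic for finite pools. The Cholesky updates of Wang et al. speed up the evaluation of $L$ and play no part here.

## 5. Theoretical Analysis

We begin with the dominance property (Wang et al., Theorem 5.3), stated with the two inequalities that we need.

**Theorem 5.1 (Lookahead Dominates Greedy).** *For every node $A$ and $t\ge0$, we have $C_t(A)\le G_t(A)$. If $t\ge1$ and $(Q',Q'')$ is any split of $A$, then*

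$$
G_t(A)\le L(Q')+L(Q''),\qquad C_t(A)\le G_{t-1}(Q')+G_{t-1}(Q'').
\tag{1}
$$

One distribution then gives the gap at every depth.

**Theorem 5.2 (Arbitrary MSE Gap with Four Features).** *Let $\varepsilon\in(0,1/2)$. Let $g,h$ be signs, $z\sim\mathcal N(0,1)$ and $w\sim\mathrm{Unif}[-1,1]$, all independent, and set*

$$
X=(g,h,z,w),\qquad Y=ghz+\sqrt\varepsilon\,w^2 .
$$

*Let $d\ge2$. Allow all thresholds, or any pools in which the pool of $w$ contains the $2^d-1$ points that cut $[-1,1]$ into equal parts. Then*

$$
\mathrm{MSE}_{\rm Greedy}\ge1,\qquad 0<\mathrm{MSE}_{\rm CLARITree}\le\varepsilon/5 .
$$

*In particular, the ratio exceeds $1/(4\varepsilon)$.*

The argument also applies to the original distribution, where no condition on the pools is needed.

**Theorem 5.3 (MSE Gap on the Original Distribution).** *Let $U>d\ge2$ be integers and let $\varepsilon\in(0,1/2)$. On the distribution of Wang et al. with $U$ nuisance pairs, defined in Appendix A.3,*

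$$
\mathrm{MSE}_{\rm Greedy}=1-\frac{d\varepsilon^2}{U^2}\ge1-\varepsilon,\qquad 0<\mathrm{MSE}_{\rm CLARITree}\le2\varepsilon .
$$

*In particular, the ratio exceeds $1/(4\varepsilon)$.*

Appendix A contains the proofs.

## 6. Conclusion

The gap between CLARITree and greedy induction has a simple cause. No single split lets a linear model detect $ghz$, while every split of an interval improves the fit to a parabola. One formula for the leaf loss records both facts. Our results concern population losses, and we leave open how many samples are needed to observe the gap at a given depth.

---

**Roadmap.** Appendices A.1 and A.2 form the complete proof of the gap. Appendix A.3 applies the argument to the original distribution, and Appendix B applies it to constant leaves.

## A. Detailed Theoretical Analysis

### A.1 Lookahead Dominates Greedy

*Proof of Theorem 5.1.* If $(A',A'')$ is the greedy split, then $G_{t-1}\le L$ gives

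$$
G_t(A)\le L(A')+L(A'')\le L(Q')+L(Q'').
$$

We prove the other claims by induction on $t$. If $t=0$ or no split exists, then $C_t(A)=G_t(A)$. Otherwise let $(A',A'')$ be CLARITree's split. The hypothesis $C_{t-1}\le G_{t-1}$ gives

$$
C_t(A)\le G_{t-1}(A')+G_{t-1}(A'')\le G_{t-1}(Q')+G_{t-1}(Q'').
$$

Taking $(Q',Q'')$ to be the greedy split and using $C_t(A)\le L(A)$, we get $C_t(A)\le G_t(A)$. ∎

Now let $g,h$ be independent signs among the features, and let $d\ge2$. Applying (1) to the split on $g$ and then to the splits on $h$ gives

$$
C_d(\Omega)\le\sum_{s=\pm1}G_{d-1}(g=s)\le\sum_{s,s'=\pm1}L(g=s,\,h=s').
\tag{2}
$$

### A.2 An Arbitrary MSE Gap with Four Features

**Data Generating Process (DGP).** Take $Y=ghz+\sqrt\varepsilon\,w^2$ as in Theorem 5.2. Call a node *blind* if at least two of $g,h,z$ are free there. We use one observation.

> $(\ast)$ On a blind node, $ghz$ is orthogonal to every polynomial in the features that involves at most one of $g,h,z$.

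Indeed, some free variable among $g,h,z$ is absent from the polynomial. It factors out of the expectation by independence, and its mean is zero.

**Lemma A.1 (Loss of a Blind Node).** *If $A$ is blind and the range of $w$ on $A$ is an interval of half-length $r$, then*

$$
L(A)=\mathbb E[z^2\mathbf 1_A]+\tfrac4{45}\,\varepsilon\,r^4\,\mathbb P(A).
\tag{3}
$$

*Proof.* On $A$, write $w=c+ru$ with $u$ uniform on $[-1,1]$, and put $p=u^2-\frac13$. Then $Y$ is an affine function of $w$ plus

$$
R=ghz+\sqrt\varepsilon\,r^2p .
$$

By $(\ast)$, $ghz$ is orthogonal to $1$, to every feature, and to $p$. Since $\mathbb E[p\mid A]=\mathbb E[up\mid A]=0$, the variable $p$ is orthogonal to $1$ and $w$, and by independence to $g,h,z$. So $R$ is the residual, and its two terms are orthogonal. Finally, $(ghz)^2=z^2$ and $\mathbb E[p^2\mid A]=\frac15-\frac19=\frac4{45}$. ∎

*Proof of Theorem 5.2.*

**Lower bound for Greedy.** Consider a node where $g,h,z$ are all free. The children of any split are blind, so we can sum (3) over them. No split changes the total of the first term. A split on $g$, $h$ or $z$ keeps $r$, so it also leaves the second term unchanged. A split that cuts the interval of $w$ in proportions $\theta$ and $1-\theta$ multiplies the second term by

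$$
\theta^5+(1-\theta)^5<1,
$$

which is uniquely minimized at $\theta=\frac12$.

The midpoints needed in the first $d$ levels all lie in the pool. By induction, Greedy bisects the interval of $w$ at every step and never splits on $g$, $h$ or $z$. Its leaves are therefore blind, and summing (3) over them gives $\mathrm{MSE}_{\rm Greedy}\ge\mathbb E[z^2]=1$.

**Upper bound for CLARITree.** On each of the four nodes in (2), $ghz=\pm z$ is a linear predictor. Hence

$$
\mathrm{MSE}_{\rm CLARITree}\le\mathbb E[(Y-ghz)^2]=\varepsilon\,\mathbb E[w^4]=\varepsilon/5 .
$$

For any affine $f$ and fixed $g,h,z$, the error $Y-f(X)$ has degree two in $w$, so it is almost surely nonzero. Every leaf therefore has positive loss. ∎

**Remark A.2 (Implementation Conventions).** The implementation of Wang et al. excludes binary features from the leaf regressions. Theorem 5.2 also holds under that convention, because the predictors used above involve only $w$ and $z$.

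For finite pools, the gap also survives small penalties. Let a leaf cost $\lambda+\min_f\{\mathbb E[(Y-f(X))^2\mathbf 1_A]+\kappa\|\beta\|^2\}$, where $\beta$ is the slope vector of $f$. There are finitely many nodes, and each cost tends to $L(A)$ as $\lambda,\kappa\to0$. So for small penalties bisection remains the unique greedy choice, and $\mathrm{MSE}_{\rm Greedy}\ge1$. Inequality (2) holds for any leaf cost, so $\mathrm{MSE}_{\rm CLARITree}\le\varepsilon/5+4\lambda+4\kappa$.

### A.3 The MSE Gap on the Original Distribution

**Data Generating Process (DGP).** Wang et al. use $g,h,z$ as above and $U$ pairs of signs $(m_{j1},m_{j2})$. They also draw unobserved variables $B\sim\mathrm{Ber}(\varepsilon)$ and $J\sim\mathrm{Unif}\{1,\dots,U\}$. All these variables are independent. With $N_j=m_{j1}m_{j2}$, the response is

$$
Y=(1-B)\,ghz+B\,N_J .
$$

*Proof of Theorem 5.3.*

**Loss of a blind node.** Put $S=Y-\frac\varepsilon U\sum_jN_j$, so that $\mathbb E[S\mid X]=(1-\varepsilon)ghz$. Call a pair *untouched* at $A$ if both of its signs are free, and let $n(A)$ count these pairs. For every other pair, $N_j$ is affine on $A$. So on $A$ the response is an affine function plus

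$$
R=S+\frac\varepsilon U\sum_{j\text{ untouched}}N_j .
$$

Let $A$ be blind. By $(\ast)$, whose proof applies unchanged, $S$ is orthogonal to $1$, to every feature, and to every $N_j$. Each untouched $N_j$ is orthogonal to $1$, to every feature, and to the other $N_i$, since each such product contains some free sign exactly once. So $R$ is the residual, and

$$
L(A)=\mathbb E[S^2\mathbf 1_A]+\frac{\varepsilon^2}{U^2}\,n(A)\,\mathbb P(A).
\tag{4}
$$

**Exact error of Greedy.** At the root $R=Y$, so $L(\Omega)=\mathbb E[Y^2]=1$. Consider a node $A$ where $g,h,z$ are all free, so that the children of any split are blind. By (4), a split on a sign of an untouched pair lowers the loss by $\mathbb P(A)\varepsilon^2/U^2$, and any other split leaves it unchanged.

Since $U>d$, an untouched pair is available at every step, and Greedy always splits on one. Each of the $d$ levels lowers the total loss by $\varepsilon^2/U^2$, and nothing is pruned because every split has positive gain. Hence $\mathrm{MSE}_{\rm Greedy}=1-d\varepsilon^2/U^2\ge1-\varepsilon$.

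**Upper bound for CLARITree.** By (2),

$$
\mathrm{MSE}_{\rm CLARITree}\le\mathbb E[(Y-ghz)^2]=\varepsilon\,\mathbb E[(N_J-ghz)^2]=2\varepsilon .
$$

This MSE is positive because $Y$ is not a function of $X$. The ratio is therefore at least $(1-\varepsilon)/(2\varepsilon)>1/(4\varepsilon)$. ∎

## B. Special Case: Constant Leaves

CLARITreeConst and its greedy baseline are the algorithms of Section 4 with $f$ restricted to constants, so that $L(A)=\mathbb P(A)\operatorname{Var}(Y\mid A)$. Theorem F.2 of Wang et al. asserts that some distribution has MSE ratio at least $1/(2\varepsilon)$. We prove it with an additive version of the parity example of Blanc et al. (2023).

**Theorem B.1 (Arbitrary MSE Gap for Constant Leaves).** *Let $d\ge2$ and $\varepsilon>0$. Let the features $g,h,m_1,\dots,m_d$ be independent signs, and let*

$$
Y=gh+\sqrt{\varepsilon/d}\,(m_1+\dots+m_d).
$$

*Then $\mathrm{MSE}_{\rm Greedy}=1$ and $0<\mathrm{MSE}_{\rm CLARITreeConst}\le\varepsilon$.*

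*Proof.* If $g$ or $h$ is free at $A$, then, given $A$, the product $gh$ is a sign independent of the $m_j$. With $n(A)$ the number of free $m_j$, this gives

$$
L(A)=\mathbb P(A)\Big(1+\frac{\varepsilon\,n(A)}d\Big).
$$

So while $g$ and $h$ are both free, the splits with positive gain are exactly those on a free $m_j$. Greedy spends its $d$ levels on them and ends with MSE $1$.

On the four nodes in (2), $gh$ is constant, so $\mathrm{MSE}_{\rm CLARITreeConst}\le\mathbb E[(Y-gh)^2]=\varepsilon$. This MSE is positive because every leaf has a free feature, and flipping that feature changes $Y$. ∎
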